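\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\eps{{\varepsilon}}
\newcommand\Span{\operatorname{Span}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Ave{\operatorname{Ave}}
\newcommand\CK{{\mathcal K}}
\newcommand\CL{{\mathcal L}}
\newcommand\CR{{\mathcal R}}
\newcommand\CE{{\mathcal E}}
\newcommand\ii{{\mathrm i}}
\newcommand\bx{{\mathbf x}}
\newcommand\by{{\mathbf y}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Singular bases under random perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise added to a matrix turns all of its singular vectors at once. We study the following question:

\vskip2mm
\centerline{\it Which rotation carries the old singular subspaces to the new ones?}
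\vskip2mm

For an arbitrary square matrix and Bernoulli or other sub-gaussian noise, we bound in spectral norm a single rotation that matches any prescribed family of singular subspaces, up to the entire basis. We also show that this rotation agrees with the first order perturbation formula up to the square of the bound, even when the gaps are far smaller than the norm of the noise. There is no assumption on the rank, and both estimates are sharp for every spectrum for which the bound is small. The case of one vector gives a stronger form of Vu's probabilistic $\sin$ theorem.
\end{abstract}

\maketitle

{\it MSC indices: 15A42, 60B20, 65F15}

\section{Introduction}

A spectral method usually works with many singular vectors together, and it has to compute them from noisy data. Let $A=\sum_{j}\sigma_ju_jv_j^T$ be a real $n\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$ and gaps $\delta_k:=\sigma_k-\sigma_{k+1}$. Let $v_1',\dots,v_n'$ be the right singular vectors of $A+E$, where $E$ is the noise, and put
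$$V_k:=\Span\{v_1,\dots,v_k\},\qquad V_k':=\Span\{v_1',\dots,v_k'\}.$$

\begin{problem}\label{problem}
Given a nonempty set $\CK\subset\{1,\dots,n-1\}$, find an orthogonal matrix $Q$, as close to the identity as possible, such that $QV_k=V_k'$ for all $k\in\CK$.
\end{problem}

For $\CK=\{1\}$ this amounts to estimating $\sin\angle(v_1,v_1')$. For $\CK=\{1,\dots,k\}$ we have $Qv_j=\pm v_j'$ for all $j\le k$, so $\|Q-I\|$ controls every linear combination of the first $k$ vectors. The choice $k=n-1$ gives the whole basis.

We assume that $\delta_k>0$ for $k\in\CK$. The norm $\|\cdot\|$ of a matrix is the spectral norm, and $\|X\|_{L^p}:=(\E\|X\|^p)^{1/p}$. For subspaces of equal dimension, $\sin\angle(V,V')$ is the norm of the difference of the orthogonal projections. Unless stated otherwise, $C$ and $c$ are positive absolute constants, which may change from line to line.

\subsection{Worst case bounds}

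The theorems of Davis--Kahan \cite{DK} and Wedin \cite{We} give
$$\sin\angle(V_k,V_k')\le C\frac{\|E\|}{\delta_k},$$
and this cannot be improved for general $E$. It is informative only when the gap exceeds the norm of the noise. The usual expansions of singular subspaces in powers of $E$ are derived in the same range; see \cite{KX,Xi}.

\subsection{Random noise}

From now on, the entries $\xi_{ij}$ of $E$ are independent and satisfy
\begin{equation}\label{noise}
\E\xi_{ij}=0,\qquad \E\xi_{ij}^2=1,\qquad \E\exp(\xi_{ij}^2/\kappa^2)\le2
\end{equation}
for some $\kappa\ge1$. Bernoulli ($\pm1$) and standard gaussian entries satisfy \eqref{noise} with $\kappa=2$. For such noise $\|E\|$ has order $\sqrt n$. Vu found that much smaller gaps suffice if $A$ has low rank.

\begin{theorem}[{\cite[Theorem 8]{Vu}}]\label{theorem:Vu}
Fix $\alpha_1,\alpha_2>0$. Let $E$ be Bernoulli, and let $A$ have rank $r\le n^{1-\alpha_1}$ and norm $\sigma_1\le n^{\alpha_2}$. With probability $1-o(1)$,
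$$\sin^2\angle(v_1,v_1')\le C(\alpha_1,\alpha_2)\max\Big(\frac{\sqrt{r\log n}}{\delta_1},\frac{n}{\delta_1\sigma_1},\frac{\sqrt n}{\sigma_1}\Big).$$
\end{theorem}

The same paper gives a recursive bound for a constant number of vectors. O'Rourke, Vu and Wang \cite{OVW1} bounded the sine itself by a multiple of $C(r)/\delta_1+\sqrt n/\sigma_1+n/(\delta_1\sigma_1)$. In \cite{OVW2} they removed the last term for gaussian noise. Also for gaussian noise, Wang \cite{Wa} proved
$$\sin\angle(V_k,V_k')\le C\Big(\frac{\sqrt{k(r+\log n)}}{\delta_k}+\frac{\sqrt n}{\sigma_k}\Big)\qquad\text{if }\delta_k\ge Cr\sqrt{r+\log n}.$$
Liu, Wang and Wang \cite{LWW} treat symmetric sub-gaussian noise with a variance profile. Their gap term has order $\sqrt k\,r\log n/\delta_k$ for bounded entries, with one more logarithm in general. Tran and Vu \cite{TV1,TV2} developed contour methods for eigenspaces. Zhong \cite{Zh} replaced the rank by a sum over the spectrum. He bounded the angle for the top eigenvector of a hermitian matrix by $C(\log n\sum_{j>1}(\lambda_1-\lambda_j)^{-2})^{1/2}$, under a further spectral condition and for noise that is independent in the eigenbasis of the matrix.

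These bounds concern one vector or one subspace at a time. Errors of size $\eps$ in each of $k$ orthonormal vectors can add up to $\eps\sqrt k$ in spectral norm, so even optimal bounds for single vectors leave Problem \ref{problem} open.

\subsection{Many singular vectors and improved bounds}

We begin with a consequence of our main result, stated in terms of the rank.

\begin{corollary}\label{cor:rank}
Let $A$ have rank $r$, let $k\le\min(r,n-1)$, and assume that $\delta:=\min(\delta_1,\dots,\delta_k)>0$. For every $\tau\ge1$, with probability at least $1-e^{-\tau^2}$, the signs of the $v_j'$ can be chosen so that the $n\times k$ matrices of singular vectors satisfy
$$\big\|(v_1',\dots,v_k')-(v_1,\dots,v_k)\big\|\le C\kappa\Big(\frac{\sqrt{r-k}+\sqrt{\log k}+\tau}{\delta}+\frac{\sqrt{n-r}}{\sigma_k}\Big).$$
\end{corollary}

For Bernoulli noise, $k=1$ and $\tau^2=\log n$, this reads
$$\sin^2\angle(v_1,v_1')\le C\Big(\frac{r+\log n}{\delta_1^2}+\frac n{\sigma_1^2}\Big).$$
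Thus the hypotheses of Theorem \ref{theorem:Vu} on $r$ and $\sigma_1$ can be dropped, its middle term can be deleted, and the other two can be squared. The main feature of the corollary, however, is that taking $k$ vectors together costs only the additive term $\sqrt{\log k}/\delta$.

To state the general result, let $m:=|\CK|$ and list the gaps $\delta_k$, $k\in\CK$, in increasing order as $\delta:=\delta_{(1)}\le\dots\le\delta_{(m)}$. With $\mu_k:=(\sigma_k+\sigma_{k+1})/2$, set
$$\rho_k:=\Big(\sum_{j=1}^n\frac1{(\sigma_j-\mu_k)^2}\Big)^{1/2},\qquad \rho:=\max_{k\in\CK}\rho_k,\qquad \gamma:=\max_{i\le m}\frac{\sqrt{\log(i+1)}}{\delta_{(i)}},$$
$$\psi:=\rho+\gamma,\qquad \psi_p:=\psi+\frac{\sqrt p}{\delta}.$$
Cutting $\{1,\dots,n\}$ after each $k\in\CK$ produces consecutive blocks $I_0,\dots,I_m$. Write $j\not\sim l$ if $j$ and $l$ lie in different blocks. First order perturbation theory predicts that $Q$ is close to $I+\Omega$, where $\Omega$ is the skew-symmetric matrix
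\begin{equation}\label{Omega}
\Omega:=\sum_{j\not\sim l}\Omega_{jl}\,v_jv_l^T,\qquad \Omega_{jl}:=\frac{\sigma_j\,u_j^TEv_l+\sigma_l\,u_l^TEv_j}{\sigma_l^2-\sigma_j^2}.
\end{equation}

\begin{theorem}[Probabilistic rotation theorem]\label{theorem:main1}
Let $A$ be any real $n\times n$ matrix and let $E$ satisfy \eqref{noise}. There is a random orthogonal matrix $Q$ such that $QV_k=V_k'$ for all $k\in\CK$ and, for all $p\ge1$,
\begin{equation}\label{main}
\|Q-I\|_{L^p}\le C\kappa\psi_p,\qquad \|Q-I-\Omega\|_{L^p}\le C\kappa^2\psi_p^2 .
\end{equation}
\end{theorem}

By Markov's inequality with $p=\tau^2\geq 1$, each of the bounds
$$\|Q-I\|\le C\kappa(\psi+\tau/\delta),\qquad \|Q-I-\Omega\|\le C\kappa^2(\psi+\tau/\delta)^2$$
holds with probability at least $1-e^{-\tau^2}$.

Corollary \ref{cor:rank} follows by taking $\CK=\{1,\dots,k\}$. Indeed, $\gamma\le\sqrt{\log(k+1)}/\delta$. For $i\le k$, the distance $|\sigma_j-\mu_i|$ is at least $|j-i-\frac12|\delta$ if $j\le k+1$, at least $\delta/2$ if $k+1<j\le r$, and at least $\sigma_k/2$ if $j>r$. This gives the required bound on $\rho$.

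Our second theorem shows that $\psi$ is the right quantity.

\begin{theorem}\label{theorem:main2}
Assume that $E$ is standard gaussian, or that $E$ is Bernoulli and $\|u_j\|_\infty\|v_l\|_\infty\le(\log n)^{-1/2}$ whenever $\{j,l\}=\{k,k+1\}$ with $k\in\CK$. If $\psi\le c$, then
$$\E\max_{k\in\CK}\sin\angle(V_k,V_k')\ge c\psi .$$
Moreover, every random orthogonal $Q$ with $QV_k=V_k'$ for all $k\in\CK$ satisfies $\E\|Q-I\|\ge c\psi$ and $\E\|Q-I-\Omega\|\ge c\psi^2$.
\end{theorem}

So in this setting, matching all the subspaces by one rotation costs, on average, only a constant factor more than matching the worst one.

Here are two examples. First let $\sigma_j=(n-j+1)D$, so that $A$ has full rank. Wedin's theorem needs $D\gg\sqrt n$ even for one vector. By Theorem \ref{theorem:main1}, the whole basis turns by $O(\sqrt{\log n}/D)$, and the first order formula has error $O(\log n/D^2)$. For gaussian noise and $D\ge C\sqrt{\log n}$, both orders are exact. Next let $r=\lfloor\sqrt n\rfloor$ and $\sigma_j=n^{3/5}+(r-j)\log n$ for $j\le r$. The bounds of \cite{Vu,OVW1,OVW2,Wa} quoted above say nothing about $v_1$. Corollary \ref{cor:rank} gives all $r$ vectors jointly, with error $O((\log n)^{-1/2})$.

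\vskip2mm

{\it The method.} We add gaussian noise to $E$. This makes the Maurey--Pisier inequality available, and that inequality works in the spectral norm with no dimensional loss. Applying it twice linearizes the problem. The gaussian matrices that appear are estimated by a theorem of Lata\l a, van Handel and Youssef \cite{LHY}. Finally, our key lemma (Lemma \ref{lemma:key}) uses symmetry and convexity to take the added noise away at a quadratic cost.

Section \ref{section:prelim} collects the tools. Theorems \ref{theorem:main1} and \ref{theorem:main2} are proved in Sections \ref{section:proof1} and \ref{section:proof2}. Section \ref{section:extension} gives further consequences and notes the limits of the results. Two technical lemmas are proved in the appendices.

\section{Preliminaries: Linear Algebra and Probability}\label{section:prelim}

We write $[X,Y]:=XY-YX$ and $\langle X,Y\rangle:=\tr X^TY$, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\Gamma,\Gamma',\Gamma_1,\Gamma_2$ denote independent $n\times n$ matrices with iid standard gaussian entries, independent of $E$. We fix a measurable choice of a singular value decomposition for every matrix; ties may be broken in any way. Note that $2/\delta\le\rho$, so $\psi_1\le2\psi$, and that $\psi_{2p}\le2\psi_p$.

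\subsection{Linear algebra}

For a real $n\times n$ matrix $B$, let
$$\hat B:=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Its eigenvalues $\lambda_1\ge\dots\ge\lambda_{2n}$ are $\lambda_j=-\lambda_{2n+1-j}=\sigma_j(B)$ for $j\le n$. In terms of the singular vectors of $B$, its eigenvectors are $w_j=(u_j,v_j)/\sqrt2$ and $w_{2n+1-j}=(u_j,-v_j)/\sqrt2$.

For $t=(t_0,\dots,t_m)\in\{\pm1\}^{m+1}$, put $t(j):=t_q$ if $j\in I_q$, and $t(j):=t_m$ if $j>n$. Define
$$S_t(B):=\sum_{j=1}^{2n}t(j)w_jw_j^T,\qquad d(B,B'):=\max_t\|S_t(B)-S_t(B')\|.$$
Each $S_t(B)$ is symmetric and orthogonal. We write $\Ave$ for the average over $t$.

\begin{lemma}\label{lemma:average}
$d(B,B')\le2\Ave\|S_t(B)-S_t(B')\|$.
\end{lemma}

\begin{proof}
Let $X:=\Ave S_t(B')S_t(B)$. Then $\|X-I\|\le\Ave\|S_t(B)-S_t(B')\|$. For each sign vector $s$ we have $S_sS_t=S_{st}$, and so $S_s(B')X=XS_s(B)$. Therefore $S_s(B')-S_s(B)=S_s(B')(I-X)+(X-I)S_s(B)$.
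\end{proof}

Let $\Delta_{ij}:=\widehat{e_ie_j^T}$ for $1\le i,j\le n$.

\begin{lemma}\label{lemma:cubic}
For any complex $2n\times2n$ matrix $G$ and any vectors $\bx,\by$,
$$\sum_{i,j}|\by^*\Delta_{ij}G\Delta_{ij}G\Delta_{ij}\bx|\le8\|G\|_F^2\|\bx\|\|\by\|.$$
\end{lemma}

\begin{proof}
Write $j':=n+j$. Each summand expands into eight products. The four containing $\by_i$ have moduli
$$|\by_iG_{j'i}^2\bx_{j'}|,\quad|\by_iG_{j'j'}G_{ii}\bx_{j'}|,\quad|\by_iG_{j'i}G_{j'j'}\bx_i|,\quad|\by_iG_{j'j'}G_{ij'}\bx_i|.$$
By Cauchy--Schwarz, each of these sums over $i,j$ to at most $\|G\|_F^2\|\bx\|\|\by\|$. The other four are obtained by exchanging $i$ and $j'$.
\end{proof}

\subsection{Smooth step functions}

Set $\eta_k:=\delta_k/20$. Call real numbers $(x_k)_{k\in\CK}$ \emph{separated} if $x_k-x_l\ge3(\eta_k+\eta_l)$ whenever $k<l$. For instance, the midpoints $\mu_k$ are separated.

Given separated points and a sign vector $t$, let $J_k:=[x_k-\eta_k,x_k+\eta_k]$. Let $f$ take the values $t_0,\dots,t_m$ on the components of $\mathbb R\setminus\bigcup J_k$, listed from right to left. On each $J_k$, interpolate by an affine copy of one fixed smooth monotone step. Then $f$ is smooth, $|f|\le1$, and $|f^{(l)}|\le C\eta_k^{-l}$ on $J_k$ for $l\le5$. For a real symmetric $2n\times 2n$ matrix $H$, put
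$$z_k:=x_k+\ii\eta_k,\qquad\beta(H):=\max_{k\in\CK}\|(z_k-H)^{-1}\|_F.$$

Let $\CL_H$ be the linear map on matrices which, in an orthonormal eigenbasis of $H$, multiplies the $(j,l)$ entry by $\frac{f(\lambda_j)-f(\lambda_l)}{\lambda_j-\lambda_l}$, or by $f'(\lambda_j)$ if $\lambda_j=\lambda_l$. On symmetric matrices, $\CL_H$ is the derivative of $H\mapsto f(H)$ \cite[Chapter V]{Bh}. From the definition,
\begin{equation}\label{commutator}
\CL_H([H,Y])=[f(H),Y]\qquad\text{for every }Y.
\end{equation}
The next lemma is proved in Appendix \ref{section:third}.

\begin{lemma}\label{lemma:third}
Let $\partial_{ij}$ denote differentiation in the direction $\Delta_{ij}$. For every real symmetric $H$ and all real unit vectors $\bx,\by$,
$$\sum_{i,j}|\by^T\partial_{ij}^3f(H)\bx|\le C\beta(H)^2/\delta.$$
\end{lemma}

\subsection{Probability}

The definition of $\gamma$ gives $\delta_{(i)}(2\gamma+\tau/\delta)\ge2\sqrt{\log(i+1)}+\tau$. Hence, for $\tau\ge0$,
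\begin{equation}\label{union}
\sum_{k\in\CK}\exp\big(-\delta_k^2(2\gamma+\tau/\delta)^2\big)\le e^{-\tau^2}.
\end{equation}

Let $g$ be a standard gaussian variable. For bounded $\xi$, statements of the following type are known \cite{Zi,MS}. We prove the version we need in Appendix \ref{section:smoothing}.

\begin{lemma}\label{lemma:smoothing}
There is an absolute constant $C_0\ge1$ with the following property. If $\xi$ is independent of $g$ and $\E e^{16\xi^2}\le2$, then $\xi+g$ has the law of $T(g)$ for a $C^1$ function $T$ with $0<T'\le C_0$.
\end{lemma}

Call a random variable \emph{regular} if it has mean zero and has the law of $T(g)$ for such a $T$. Call a random matrix regular if its entries are independent and regular.

\begin{lemma}\label{lemma:regular}
Let $Z$ be a regular $n\times n$ matrix, independent of $\Gamma$.
\begin{itemize}
\item[(i)] For a Lipschitz map $F$ with values in any finite dimensional normed space, and $p\geq1$, we have $\|F(Z)-\E F(Z)\|_{L^p}\le C\|DF(Z)[\Gamma]\|_{L^p}$.
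\item[(ii)] If $F$ is real valued and $\ell$-Lipschitz for the Frobenius norm, then $\P(|F(Z)-\E F(Z)|>C\ell\tau)\le2e^{-\tau^2}$ for $\tau\geq0$.
\item[(iii)] If $\zeta$ is a regular variable and $\phi$ is smooth with bounded derivatives, then $|\E\zeta\phi(\zeta)-\E\zeta^2\,\E\phi'(\zeta)|\le C\,\E|\phi''(\zeta)|$.
\end{itemize}
\end{lemma}

\begin{proof}
For standard gaussian $Z$, (i) is the Maurey--Pisier inequality, with constant $\pi/2$ \cite[Theorem 2.2]{Pi}, and (ii) is gaussian concentration. In general, write $Z_{ij}=T_{ij}(g_{ij})$ and compose. This gives (ii) directly. In (i), the chain rule multiplies $\Gamma_{ij}$ by $T_{ij}'(g_{ij})\in(0,C_0]$, and the contraction principle \cite[Chapter 4]{LT} removes these factors at the cost of $C_0$.

For (iii), let $\zeta=T(g)$ and let $g'$ be an independent copy of $g$. The gaussian covariance identity gives $\E\zeta\phi(\zeta)=\E\,\Theta\phi'(\zeta)$, where
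$$\Theta:=T'(g)\int_0^1T'\big(sg+\sqrt{1-s^2}\,g'\big)\,ds\in[0,C_0^2].$$
Taking $\phi(x)=x$ shows that $\E\Theta=\E\zeta^2$. So the quantity in (iii) is at most $C_0^2\,\E|\phi'(\zeta)-\E\phi'(\zeta)|$. Now apply (i) in dimension one with $p=1$.
\end{proof}

We also need the following result of Lata\l a, van Handel and Youssef. Let $(b_{jl})$ be a symmetric matrix with nonnegative entries, let $b_1^*\ge b_2^*\ge\cdots$ be its row maxima in decreasing order, and let the $g_{jl}$ be iid standard gaussian. Then $X:=(b_{jl}g_{jl})$ satisfies
\begin{equation}\label{LHY}
\E\|X\|\le C\max_j\Big(\sum_lb_{jl}^2\Big)^{1/2}+C\max_ib_i^*\sqrt{\log(2i)}.
\end{equation}
This is \cite[Theorem 1.1]{LHY} applied to $\hat X$.

\begin{lemma}\label{lemma:gaussian}
Let $H$ be a fixed real symmetric matrix. Let $Y$ be a centered gaussian matrix with $\E\langle Y,W\rangle^2\le v^2\|W\|_F^2$ for all $W$. Then
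$$\|\CL_H(Y)\|_{L^p}\le Cv\big(\beta(H)+\gamma+\sqrt p/\delta\big).$$
In particular, this applies to $Y=\hat\Gamma$ with $v=\sqrt2$.
\end{lemma}

\begin{proof}
Assume $v=1$. We can add an independent centered gaussian matrix to $Y$ so that the sum has iid standard entries. By Jensen's inequality, it suffices to treat that case. By rotation invariance, $\|\CL_H(Y)\|$ then has the law of $\|(b_{jl}g_{jl})\|$, where $b_{jl}$ is the modulus of the divided difference of $f$ at $\lambda_j,\lambda_l$.

We have $b_{jl}=0$ unless the segment between $\lambda_j$ and $\lambda_l$ meets some $J_k$. If it meets $J_k$, then
$$b_{jl}\le\frac{C}{|\lambda_j-\lambda_l|+2\eta_k}\le\frac{C}{\max(|z_k-\lambda_j|,|z_k-\lambda_l|)}.$$
Indeed, if $|\lambda_j-\lambda_l|\ge\eta_k$ we use $|f|\le1$. Otherwise the segment meets no other interval, by separation, and $|f'|\le C/\eta_k$ on it.

Fix $j$. For all $\lambda_l\ge\lambda_j$ we may use the same $k$, namely that of the leftmost interval meeting $[\lambda_j,\infty)$. The same holds on the other side. Thus $\sum_lb_{jl}^2\le C\beta(H)^2$.

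The maximum of row $j$ is at most $C\max_k|z_k-\lambda_j|^{-1}$. If $|z_k-\lambda_j|^{-1}\ge u$, then $\delta_k\le20/u$. By the definition of $\gamma$, at most $\exp(400\gamma^2/u^2)$ indices $k\in\CK$ satisfy this. Each of them accounts for at most $\beta(H)^2/u^2\le\exp(\beta(H)^2/u^2)$ indices $j$. It follows that $b_i^*\sqrt{\log(2i)}\le C(\gamma+\beta(H))$ for all $i$.

Now \eqref{LHY} bounds the expectation. Gaussian concentration and $\max b_{jl}\le C/\delta$ give the higher moments.
\end{proof}

Our key lemma rests on a symmetry. Let $B=U\Sigma V^T$ and $s>0$. Consider the orthogonal matrices $\widehat{UV^T}$ and $\operatorname{diag}(UDU^T,VDV^T)$, where $D$ is a diagonal matrix of signs. Conjugation by any of them fixes $\hat B$ and preserves the law of $\hat\Gamma$. Each multiplies the eigenvectors $w_j$ of $\hat B$ by signs, and for $j\ne l$ one of them gives $w_j$ and $w_l$ opposite signs. Consequently:

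\vskip2mm
\noindent $(*)$ \emph{The expectation of a bounded function of $\hat B+s\hat\Gamma$, or of the projection onto its $j$th eigenvector, is diagonal in the basis $w_1,\dots,w_{2n}$.}
\vskip2mm

\noindent The eigenvalues of $\hat B+s\hat\Gamma$ are simple with probability one, so these projections are well defined.

\begin{lemma}[Removing gaussian noise]\label{lemma:key}
For any real $n\times n$ matrices $B,B_0$, any $s>0$ and any sign vector $t$,
$$\|\E S_t(B+s\Gamma)-S_t(B)\|\le C\,\E\,d(B+s\Gamma,B_0)^2.$$
\end{lemma}

Nothing is assumed here about the spectrum of $B$, and $B_0$ need not be related to $B$.

\begin{proof}
In this proof, $\sigma_j,u_j,v_j,w_j$ without an argument refer to $B$. Let $\eps:=\E\,d(B+s\Gamma,B_0)$. The left side is at most $2$, so we may assume $\eps<1/4$.

Fix $k\in\CK$ and let $\Lambda(M)$ be the projection onto the top $k$ eigenvectors of $\hat M$. It equals $(I+S_{t'}(M))/2$ for a suitable $t'$. By $(*)$,
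$$\E\Lambda(B+s\Gamma)=\sum_{j=1}^{2n}\pi_jw_jw_j^T,\qquad0\le\pi_j\le1,$$
and this matrix is within $\eps/2$ of $\Lambda(B_0)$. Twice its upper right block is
$$K:=\E\sum_{j\le k}u_j(B+s\Gamma)\,v_j(B+s\Gamma)^T=\sum_{j=1}^n\nu_ju_jv_j^T,\qquad\nu_j:=\pi_j-\pi_{2n+1-j}.$$

We claim that $\nu_1\ge\dots\ge\nu_n\ge0$. The Ky Fan norm $\|M\|_{(k)}:=\sum_{j\le k}\sigma_j(M)$ is convex and has the subgradient $\sum_{j\le k}u_j(M)v_j(M)^T$ at $M$. So for every $B'$,
$$\E\|B'+s\Gamma\|_{(k)}\ge\E\|B+s\Gamma\|_{(k)}+\langle K,B'-B\rangle.$$
Obtain $B'$ from $B=\sum\sigma_ju_jv_j^T$ by exchanging two coefficients, or by changing the sign of one. The two expectations are then equal, by rotation invariance. This gives $(\sigma_i-\sigma_j)(\nu_i-\nu_j)\ge0$ and $\sigma_j\nu_j\ge0$. If $\sigma_i=\sigma_j$ or $\sigma_j=0$, the corresponding exchange or sign change of singular vectors preserves the law of $B+s\Gamma$, and so $\nu_i=\nu_j$ or $\nu_j=0$, respectively. This proves the claim.

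The matrix $K$ is within $\eps$ of a matrix with $k$ singular values equal to one. Hence $\nu_k\ge1-\eps$, and so $\pi_j\ge1-\eps$ for $j\le k$. Since $\Lambda(B_0)$ has rank $k$, at most $k$ of the $\pi_j$ exceed $\eps/2$. Thus $\pi_j\le\eps$ for $j>k$.

This holds for all $k\in\CK$. Count the indices above $n$ as part of the last block. Then each $w_j$ has expected squared projection at least $1-2\eps>1/2$ onto the eigenvectors of $\hat B+s\hat\Gamma$ whose indices lie in the block of $j$.

Write $S:=S_t(B+s\Gamma)$. By $(*)$, $\E S=\sum_js_jw_jw_j^T$ with $|s_j|\le1$, and we have just shown that $s_j$ has the sign $t(j)$. Hence $|s_j-t(j)|\le1-s_j^2$. The lemma follows from
$$0\preceq I-(\E S)^2=\E(S-\E S)^2\preceq\E(S-S_t(B_0))^2. \qedhere$$
\end{proof}

\section{Proof of Theorem \ref{theorem:main1}}\label{section:proof1}

Let $a:=1/(8\kappa)$. Multiplying both $A$ and $E$ by $a$ leaves the singular vectors and $\Omega$ unchanged, and multiplies $\psi_p$ by $8\kappa$. It therefore suffices to treat $A+aE$, for arbitrary $A$, and to prove \eqref{main} without the factors of $\kappa$. In this section $\Omega$ is formed with $aE$ in place of $E$.

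For $0\le u\le a$ define
$$Y_u:=uE+\sqrt{\tfrac12-u^2}\;\Gamma,\qquad Z_u:=Y_u+\tfrac1{\sqrt2}\Gamma'.$$
The entries of $Y_u$ have variance $1/2$, and those of $Z_u$ have variance $1$. In both matrices the gaussian part has standard deviation in $[1/2,1]$, so both are regular by Lemma \ref{lemma:smoothing}.

We write $X\approx Y$ if $\|X-Y\|_{L^p}\le C\psi_p^2$ for all $p\ge1$. Conditional expectations preserve this relation.

Fix $t$ and put $S:=S_t(A)$. Let $\CL_0$ be the map $\CL_{\hat A}$ for the step function built on the midpoints $\mu_k$. Then $L(Y):=\CL_0(\hat Y)$ is the derivative of $S_t$ at $A$. For these points $\beta(\hat A)\le\sqrt2\rho$. So Jensen's inequality and Lemmas \ref{lemma:regular}(i) and \ref{lemma:gaussian} give
\begin{equation}\label{Lbound}
\|L(aE)\|_{L^p}\le\|L(Z_a)\|_{L^p}\le C\|L(\Gamma)\|_{L^p}\le C\psi_p.
\end{equation}
The main task is to prove
\begin{equation}\label{goal}
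S_t(A+aE)\approx S+L(aE).
\end{equation}
If $\psi\ge c$, this follows from \eqref{Lbound}. Until \eqref{goal} is proved, we assume that $\psi$ is below a small absolute constant.

\subsection{The gaps survive}

The singular values may move by much more than $\delta$, so we first locate the gaps of the perturbed matrix. The choice of spectral parameter below comes from subordination in free probability \cite{Bi}. The integration by parts is of the kind used in \cite{KKP}.

\begin{lemma}\label{lemma:gaps}
There are separated points $(x_k)_{k\in\CK}$, depending only on $A$, with the following property. If $Z$ is regular with entries of variance one and $H:=\hat A+\hat Z$, then for all $k\in\CK$,
$$\E\lambda_k(H)\ge x_k+3\eta_k,\qquad\E\lambda_{k+1}(H)\le x_k-3\eta_k,\qquad\E\|(z_k-H)^{-1}\|_F\le3\rho.$$
\end{lemma}

\begin{proof}
Fix $k$. Write $\eta:=\eta_k$, $\omega:=\mu_k+\ii\eta$, $M:=(\omega-\hat A)^{-1}$ and $\alpha:=\frac12\tr M$. Then
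$$\|M\|\le\frac1{10\eta}\le\rho,\qquad\|M\|_F\le\sqrt2\rho.$$
For $0\le s\le1$ put
$$z(s):=\omega+s^2\alpha,\quad H_s:=\hat A+s\hat Z,\quad G:=(z(s)-H_s)^{-1},\quad\alpha':=\tfrac12\tr G.$$
Since $\operatorname{Im}z(s)=\eta(1-s^2\|M\|_F^2/2)\in[\eta/2,\eta]$, we always have $\|G\|\le2/\eta\le20\rho$. Let $\vartheta(s):=(\E\|G\|_F^2)^{1/2}$, and consider an $s$ with $\vartheta(s)\le3\rho$.

We first bound the fluctuations. The function $\|G\|_F$ is $C\eta^{-2}$-Lipschitz in $Z$, so $\E\|G\|_F^4\le C\rho^4$ by Lemma \ref{lemma:regular}(ii). The derivative of $G$ in an independent gaussian direction $\Gamma_1$ is $sG\hat\Gamma_1G$. For fixed $G$, both $\E\|G\hat\Gamma_1G\|_F^2$ and $\E|\tr G\hat\Gamma_1G|^2$ are at most $C\|G\|_F^4$. Chevet's inequality $\E\|X\Gamma_1Y\|\le C(\|X\|\|Y\|_F+\|X\|_F\|Y\|)$, see \cite[Chapter 3]{LT}, gives $\E\|G\hat\Gamma_1G\|\le C\|G\|\|G\|_F$. So Lemma \ref{lemma:regular}(i) yields
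\begin{equation}\label{fluct}
\E\|G-\E G\|_F^2+\E|\alpha'-\E\alpha'|^2\le C\rho^4,\qquad\E\|G-\E G\|\le C\rho/\eta.
\end{equation}

We next compute the mean. Apply Lemma \ref{lemma:regular}(iii) to each entry of $Z$, and sum the errors by Lemma \ref{lemma:cubic}. This gives
$$\E[s\hat ZG]=s^2\,\E\sum_{i,j}\Delta_{ij}G\Delta_{ij}G+\CR,\qquad\|\CR\bx\|\le C\,\E\big[\|G\|_F^2\|G\bx\|\big]$$
for every vector $\bx$. We have $G^T=G$, and the two diagonal $n\times n$ blocks of $G$ have the same trace $\alpha'$, because $A+sZ$ is square. Therefore $\sum\Delta_{ij}G\Delta_{ij}=\alpha'I+G^\circ$, where $G^\circ$ is $G$ with these two blocks set to zero. Note that $\|G^\circ\|\le\|G\|$.

The resolvent identity $G-M=M(s\hat Z-s^2\alpha)G$ now gives
\begin{equation}\label{mean}
\E G-M=M\big(s^2(\E\alpha'-\alpha)\E G+\CE\big),
\end{equation}
where $\CE:=s^2\E[(\alpha'-\E\alpha')G+G^\circ G]+\CR$. By Cauchy--Schwarz and the bounds above, $\|\CE\bx\|^2\le C\rho^2\,\E\|G\bx\|^2$. Summing over an orthonormal basis, $\|\CE\|_F\le C\rho^2$. Taking the trace in \eqref{mean}, we get
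$$2|\E\alpha'-\alpha|\le C\rho^2|\E\alpha'-\alpha|+C\rho^3,$$
so $|\E\alpha'-\alpha|\le C\rho^3$. Then \eqref{mean} gives $\|\E G-M\|_F\le C\rho^2\|M\|$. Together with \eqref{fluct}, this shows that
\begin{equation}\label{bootstrap}
\vartheta(s)\le\sqrt2\rho+C\rho^2\le2\rho,\qquad\E\|G-M\|\le C\rho/\eta.
\end{equation}
As $\vartheta$ is continuous and $\vartheta(0)\le\sqrt2\rho$, it never reaches $3\rho$. So \eqref{bootstrap} holds for all $s\in[0,1]$.

By Markov's inequality, $\|G\|\le1/(5\eta)$ with probability at least $3/4$. On this event $H_s$ has no eigenvalue within $4\eta$ of $\operatorname{Re}z(s)$. Each $\lambda_j(H_s)$ is $1$-Lipschitz in $Z$, and $\eta\ge1/(10\rho)$ is large. So $\lambda_j(H_s)$ is within $\eta$ of its mean with probability at least $3/4$. Consequently
$$|\E\lambda_j(H_s)-\operatorname{Re}z(s)|\ge3\eta\qquad\text{for all $j$ and $s$.}$$
The difference on the left is continuous in $s$, so it keeps its sign. At $s=0$ it is positive for $j=k$ and negative for $j=k+1$. The first two claims follow with $x_k:=\operatorname{Re}z(1)$. The third follows from \eqref{bootstrap} and $\operatorname{Im}z(1)\le\eta$.

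Finally, for $k<l$ in $\CK$ we have $x_k-3\eta_k\ge\E\lambda_{k+1}(H)\ge\E\lambda_l(H)\ge x_l+3\eta_l$. So the points are separated.
\end{proof}

\subsection{Linearization for regular noise}

From now on $f$, $\beta$ and $\CL_H$ refer to the points of Lemma \ref{lemma:gaps}, and $F(Z):=f(\hat A+\hat Z)$. This map is smooth with bounded derivatives. Let $Z$ be regular with entries of variance one, independent of $\Gamma_1,\Gamma_2$, and let $H:=\hat A+\hat Z$. Write
$$D_1:=\CL_H(\hat\Gamma_1),\qquad D_2:=\CL_H(\hat\Gamma_2),\qquad D_{12}:=D^2F(Z)[\Gamma_1,\Gamma_2].$$
Define a deterministic linear map by $N(Y):=\E\,\CL_H(\hat Y)$ for fixed $Y$.

\begin{lemma}\label{lemma:linear}
For all $p\geq1$,
\begin{equation}\label{firstorder}
\|\beta(H)\|_{L^p}+\|D_1\|_{L^p}+\|F(Z)-\E F(Z)\|_{L^p}\le C\psi_p.
\end{equation}
Furthermore, $S_t(A+Z)\approx F(Z)\approx\E F(Z)+N(Z)$.
\end{lemma}

\begin{proof}
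The function $\|(z_k-H)^{-1}\|_F$ has mean at most $3\rho$ and Lipschitz constant $C\eta_k^{-2}\le C/\delta_k$. By Lemma \ref{lemma:regular}(ii) and \eqref{union}, $\beta(H)\le C(\psi+\tau/\delta)$ with probability at least $1-2e^{-\tau^2}$. This bounds the first term in \eqref{firstorder}. Lemma \ref{lemma:gaussian}, applied conditionally on $Z$, bounds the second. Lemma \ref{lemma:regular}(i) then bounds the third.

Let $\chi$ be the number
$$\min_{k\in\CK}\frac{\min(\lambda_k(H)-x_k,\ x_k-\lambda_{k+1}(H))}{\eta_k}-1,$$
truncated to $[0,1]$. It is $C/\delta$-Lipschitz in $Z$. On the open set $\{\chi>0\}$ we have $F(Z)=S_t(A+Z)$.

If $\chi<1$, then for some $k$ one of $\lambda_k(H),\lambda_{k+1}(H)$ is more than $\eta_k$ from its mean. So $\P(\chi<1)\le4\sum_k\exp(-c_1^2\delta_k^2)$ for an absolute $c_1>0$. We may assume $\gamma\le c_1/4$. Then \eqref{union} with $\tau=c_1\delta/2$ gives $\P(\chi<1)\le4e^{-c\delta^2}$, and hence
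\begin{equation}\label{bad}
\P(\chi<1)^{1/p}\le C\min(\psi_p,\psi_p^2).
\end{equation}
In particular, $S_t(A+Z)\approx F(Z)$.

Apply Lemma \ref{lemma:regular}(i) to $F(Z)-N(Z)$. Its derivative in the direction $\Gamma_1$ is $D_1-\E_ZD_1$, so it remains to show that $D_1\approx\E_ZD_1$. By \eqref{firstorder}, \eqref{bad} and Cauchy--Schwarz, $(1-\chi)D_1\approx0$. A second application of Lemma \ref{lemma:regular}(i), with $\Gamma_1$ fixed, gives
$$\|\chi D_1-\E_Z\chi D_1\|_{L^p}\le C\big\|D\chi[\Gamma_2]\,D_1\big\|_{L^p}+C\|\chi D_{12}\|_{L^p}.$$
The first term on the right is at most $C(\sqrt p/\delta)\psi_p\le C\psi_p^2$.

For the second term, differentiate the identities $F^2=I$ and $[H,F]=0$ twice on $\{\chi>0\}$:
$$FD_{12}+D_{12}F=-D_1D_2-D_2D_1,\qquad[H,D_{12}]=-[\hat\Gamma_1,D_2]-[\hat\Gamma_2,D_1].$$
Apply $\CL_H$ to the second equation, use \eqref{commutator}, and add the first. We obtain
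$$2FD_{12}=-D_1D_2-D_2D_1-\CL_H([\hat\Gamma_1,D_2])-\CL_H([\hat\Gamma_2,D_1]).$$
Given $Z$ and $\Gamma_2$, the matrix $[\hat\Gamma_1,D_2]$ is gaussian and satisfies the hypothesis of Lemma \ref{lemma:gaussian} with $v=2\sqrt2\|D_2\|$. The same holds with the indices exchanged. By \eqref{firstorder} and Cauchy--Schwarz, all four terms on the right have $L^p$ norm at most $C\psi_p^2$. Since $F$ is orthogonal on $\{\chi>0\}$, we get $\chi D_{12}\approx0$.
\end{proof}

\subsection{Identifying the coefficients}

Let $\bar F_u:=\E F(Z_u)$, and let $N_u$ be the map $N$ for $Z=Z_u$.

\begin{lemma}\label{lemma:coeff}
$\bar F_a\approx S$ and $N_a(\Gamma_1)\approx L(\Gamma_1)$.
\end{lemma}

\begin{proof}
We first treat $u=0$, where $Z_0$ is standard gaussian. Let $Z_0'$ be an independent copy. By \eqref{firstorder} and \eqref{bad}, $\|S_t(A+Z_0)-S_t(A+Z_0')\|_{L^2}\le C\psi$ for every $t$. So $\E\,d(A+Z_0,A+Z_0')^2\le C\psi^2$ by Lemma \ref{lemma:average}. Apply Lemma \ref{lemma:key} with $B=A$ and $B_0=A+Z_0'$, and average over $Z_0'$. Since $F(Z_0)\approx S_t(A+Z_0)$, we get
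\begin{equation}\label{F0}
\|\bar F_0-S\|\le C\psi^2.
\end{equation}

By $(*)$, the matrix $\E f(\hat B+\hat Z_0)$ commutes with $\hat B$ for every $B$. Differentiating at $B=A$ gives $[\hat A,N_0(Y)]=[\bar F_0,\hat Y]$. Apply $\CL_0$ to both sides. Using \eqref{commutator}, and the fact that $\bar F_0$ is diagonal in the eigenbasis of $\hat A$, we find $[S,N_0(Y)]=[\bar F_0,L(Y)]$. Thus $W:=N_0(\Gamma_1)-L(\Gamma_1)$ satisfies
$$SW-WS=[\bar F_0-S,L(\Gamma_1)]\approx0,$$
by \eqref{Lbound} and \eqref{F0}.

Differentiating $S_t^2=I$ shows that $L(\Gamma_1)$ anticommutes with $S$, and that $D_1$ anticommutes with $F(Z_0)$ on $\{\chi>0\}$. By \eqref{firstorder} and \eqref{F0}, $\|F(Z_0)-S\|_{L^{2p}}\le C\psi_p$. With \eqref{bad} and Cauchy--Schwarz, this gives $SD_1+D_1S\approx0$. Averaging over $Z_0$, we get $SW+WS\approx0$. Adding the two relations gives $2SW\approx0$, that is, $N_0(\Gamma_1)\approx L(\Gamma_1)$.

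We pass from $u=0$ to $u=a$ by Lindeberg-type interpolation, a standard device in universality arguments (see, e.g., \cite{BvH}). Fix $\Gamma'$ and unit vectors $\bx,\by$, and let $\phi(Y):=\by^TF(Y+\Gamma'/\sqrt2)\bx$. Let $Y_0'$ be an independent copy of $Y_0$. For $0\le h\le1$, the matrix $X_h:=\sqrt h\,Y_a+\sqrt{1-h}\,Y_0'$ has the law of $Y_{a\sqrt h}$. For $0<h<1$,
$$\frac d{dh}\E\phi(X_h)=\frac12\sum_{i,j}\E\Big[\Big(\frac{(Y_a)_{ij}}{\sqrt h}-\frac{(Y_0')_{ij}}{\sqrt{1-h}}\Big)\partial_{ij}\phi(X_h)\Big].$$
Apply Lemma \ref{lemma:regular}(iii) to both variables. Their variances agree, so the second derivatives cancel. What remains is at most $C\sum\E|\partial_{ij}^3\phi(X_h)|$ in absolute value. By Lemma \ref{lemma:third},
$$\big\|\E[F(Z_a)-F(Z_0)\mid\Gamma']\big\|\le\frac C\delta\int_0^1\E\big[\beta(\hat A+\hat Z_{a\sqrt h})^2\mid\Gamma'\big]\,dh.$$
By \eqref{firstorder} and $\delta\geq1$, the right side has $L^p$ norm at most $C\psi_p^2$.

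On the other hand, Lemma \ref{lemma:linear} gives $\E[F(Z_u)\mid\Gamma']\approx\bar F_u+N_u(\Gamma')/\sqrt2$. Hence
$$\bar F_a-\bar F_0+(N_a-N_0)(\Gamma')/\sqrt2\approx0.$$
Taking expectations gives $\bar F_a\approx\bar F_0$, and then $N_a(\Gamma')\approx N_0(\Gamma')$ follows.
\end{proof}

\subsection{Removing the added noise}

Lemma \ref{lemma:regular}(i), applied to the linear map $N_a-L$, and Lemma \ref{lemma:coeff} give $N_a(Z_a)\approx L(Z_a)$. So Lemmas \ref{lemma:linear} and \ref{lemma:coeff} show that
$$S_t(A+Z_a)\approx S+L(Z_a).$$
This holds for every $t$. With \eqref{Lbound}, Lemma \ref{lemma:average} and the bound $d\le2$, it implies $\|d(A+Z_a,A)\|_{L^{2p}}\le C\psi_p$.

Given $E$, the matrix $A+Z_a$ is $A+aE$ plus a multiple of a standard gaussian matrix. Apply Lemma \ref{lemma:key} conditionally on $E$, with $B=A+aE$ and $B_0=A$. The error is at most $C\,\E[d(A+Z_a,A)^2\mid E]$, so
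$$S_t(A+aE)\approx\E[S_t(A+Z_a)\mid E]\approx S+L(aE).$$
This proves \eqref{goal}, and we drop the assumption that $\psi$ is small.

\subsection{The rotation}

Let $P_q$ and $P_q'$ be the projections onto the spans of the $v_j$ and of the $v_j'$ with $j\in I_q$. Put $R_t:=\sum t_qP_q$ and $R_t':=\sum t_qP_q'$. The lower right block of $S_t(A)$ is $(R_t+t_mI)/2$, and likewise for $A+aE$. So twice the lower right block of $L(aE)$ is the derivative of $R_t$ at $A$ in the direction $aE$.

Near $A$, the matrix $R_t$ is a smooth function of $A^TA$. In the basis $(v_j)$, this derivative therefore has entries
$$\frac{t(j)-t(l)}{\sigma_j^2-\sigma_l^2}\,a\,v_j^T(A^TE+E^TA)v_l=(t(l)-t(j))\,\Omega_{jl}$$
for $j\not\sim l$, and zero otherwise. It thus equals $[\Omega,R_t]$, and \eqref{goal} and \eqref{Lbound} give
$$R_t'-R_t\approx[\Omega,R_t],\qquad\|[\Omega,R_t]\|_{L^p}\le C\psi_p.$$

We use the classical intertwining matrix (see \cite{Da})
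$$X:=\sum_qP_q'P_q=\Ave R_t'R_t.$$
We have $X-I=\Ave(R_t'-R_t)R_t$ and $\Ave[\Omega,R_t]R_t=\Omega-\sum_qP_q\Omega P_q=\Omega$. Since also $\|X-I\|\le2$, it follows that
\begin{equation}\label{Xbound}
X\approx I+\Omega,\qquad\|\Omega\|_{L^p}+\|X-I\|_{L^p}\le C\psi_p.
\end{equation}

The matrix $X$ maps the range of $P_q$ into the range of $P_q'$, which has the same dimension. Taking the polar decomposition block by block, we write $X=Q(X^TX)^{1/2}$, where $Q$ is orthogonal and $QP_qQ^T=P_q'$ for all $q$. In particular $QV_k=V_k'$ for $k\in\CK$. As $\Omega+\Omega^T=0$,
$$\|Q-X\|\le\|X^TX-I\|\le2\|X-I-\Omega\|+\|X-I\|^2.$$
So $Q\approx X\approx I+\Omega$, which is the second bound in \eqref{main}. The first follows from it, \eqref{Xbound} and $\|Q-I\|\le2$. \qed

\section{Proof of Theorem \ref{theorem:main2}}\label{section:proof2}

We return to $A+E$, with $\kappa=2$. Let $\Pi_k$ be the projection onto $V_k$. For any orthogonal $Q$ with $QV_k=V_k'$,
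\begin{equation}\label{angle}
\sin\angle(V_k,V_k')=\|Q\Pi_kQ^T-\Pi_k\|=\|[Q-I,\Pi_k]\|.
\end{equation}
Put $\Xi_k:=\|[\Omega,\Pi_k]\|=\|(I-\Pi_k)\Omega\Pi_k\|$. By \eqref{angle} and Theorem \ref{theorem:main1},
\begin{equation}\label{lower}
\E\max_{k\in\CK}\sin\angle(V_k,V_k')\ge\E\max_{k\in\CK}\Xi_k-C\psi^2.
\end{equation}
We show that $\E\max\Xi_k$ is at least $c\rho$ and at least $c\gamma$.

For $j\not\sim l$,
$$\E\Omega_{jl}^2=\frac{\sigma_j^2+\sigma_l^2}{(\sigma_j^2-\sigma_l^2)^2}\ge\frac1{2(\sigma_j-\sigma_l)^2}.$$
Also $\sigma_k-\sigma_j\le2(\mu_k-\sigma_j)$ for $j>k$, and $\sigma_l-\sigma_{k+1}\le2(\sigma_l-\mu_k)$ for $l\le k$. The norm of a matrix is at least that of any row or column, so
$$2\,\E\,\Xi_k^2\ge\sum_{j>k}\E\Omega_{jk}^2+\sum_{l\le k}\E\Omega_{k+1,l}^2\ge\rho_k^2/8.$$
The variable $\Xi_k$ does not change if $\CK$ is replaced by $\{k\}$. Hence \eqref{Xbound} gives $\|\Xi_k\|_{L^4}\le C\rho_k$. By H\"older's inequality, $\E\,\Xi_k\ge c\rho_k$.

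Next, let $i$ attain the maximum in the definition of $\gamma$, and consider the $i$ indices $k\in\CK$ with the smallest gaps. For these,
$$\Xi_k\ge|\Omega_{k,k+1}|\ge\frac{|\langle E,W_k\rangle|}{\sqrt2\,\delta_{(i)}},\qquad W_k:=\frac{\sigma_ku_kv_{k+1}^T+\sigma_{k+1}u_{k+1}v_k^T}{(\sigma_k^2+\sigma_{k+1}^2)^{1/2}}.$$
The matrices $W_k$ are orthonormal. If $E$ is gaussian, the $\langle E,W_k\rangle$ are independent standard gaussians, and $\E\max|\langle E,W_k\rangle|\ge c\sqrt{\log(i+1)}$.

If $E$ is Bernoulli, we use Talagrand's Sudakov minoration for Bernoulli processes \cite{Ta}. It states that if $N$ vectors have mutual Euclidean distances at least $1$ and coordinates bounded by $b$ in absolute value, then the expected maximum of their inner products with a random sign vector is at least $c\min(\sqrt{\log N},1/b)$. Apply it to $0$ and the $W_k$, with $N=i+1\le n$ and $b=\sqrt{2/\log n}$. We get the same lower bound as in the gaussian case.

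Thus $\E\max\Xi_k\ge c\psi$, and the first claim follows from \eqref{lower} when $\psi$ is small. For any admissible $Q$, \eqref{angle} then gives $\E\|Q-I\|\ge c\psi$. Finally, the symmetric part of $Q-I-\Omega$ is $-\frac12(Q-I)^T(Q-I)$. So $\|Q-I-\Omega\|\ge\frac12\|Q-I\|^2$, and the last claim follows from Jensen's inequality. \qed

\section{Extensions}\label{section:extension}

{\it All spectral subspaces at once.} Let $P$ be the projection onto the span of the $v_j$ with $j$ in a union of blocks, and let $P'=QPQ^T$ be its noisy version. Then $\|P'-P\|\le2\|Q-I\|$ and
$$\|P'-P-[\Omega,P]\|\le2\|Q-I-\Omega\|+\|Q-I\|^2.$$
So Theorem \ref{theorem:main1} bounds and linearizes all $2^{m+1}$ such projections on one event. Transposing $A$ and $E$ gives the same results for left singular vectors.

{\it The exact constant for one vector.} Let $\sigma_k$ be simple and suppose that $\varrho^2:=\sum_{j\ne k}(\sigma_k-\sigma_j)^{-2}\le1$. Take $\CK=\{k-1,k\}\cap\{1,\dots,n-1\}$, so that $\psi\le C\varrho$. The sine of $\angle(v_k,v_k')$ is $\|(I-v_kv_k^T)Qv_k\|$, which differs from $\|\Omega v_k\|$ by at most $\|Q-I-\Omega\|$. Hence, for fixed $\kappa$,
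$$\E\sin^2\angle(v_k,v_k')=(1+O(\varrho))\sum_{j\ne k}\frac{\sigma_k^2+\sigma_j^2}{(\sigma_k^2-\sigma_j^2)^2}.$$
In contrast to the recursion in \cite[Theorem 9]{Vu}, this needs no control of $v_1',\dots,v_{k-1}'$ and no bound on $k$.

{\it Limits.} The proof uses that the matrices are square and that the variances are equal. Unequal variances create a systematic bias \cite{LWW}, which $\psi$ does not measure. The lower bounds of Theorem \ref{theorem:main2} are proved only for $\psi\le c$.

\appendix

\section{Proof of Lemma \ref{lemma:third}}\label{section:third}

We use the Helffer--Sj\"ostrand formula (see \cite{Dav}) with a variable scale. Let
$$\theta(s):=\min_{k\in\CK}(|s-x_k|+\eta_k).$$
This function is $1$-Lipschitz, $\theta\ge\delta/20$, and $|f^{(l)}|\le C\theta^{-l}$ for $l\le5$. Let $\phi$ be a fixed smooth cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For large $N$, multiplying $f(s)$ by $\phi(s/N)$ preserves these bounds and does not change $f$ near the spectrum of $H$. So we may assume that $f$ has compact support. For $z=s+\ii h$ put
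$$\tilde f(z):=\phi\Big(\frac h{\theta(s)}\Big)\sum_{l=0}^4f^{(l)}(s)\frac{(\ii h)^l}{l!}.$$
This is a compactly supported Lipschitz function. When $\bar\partial$ falls on the sum, only the term containing $f^{(5)}(s)h^4$ survives. When it falls on the cutoff, the result is $O(1/\theta)$ and is supported where $\theta/2\le|h|\le\theta$. Hence, almost everywhere,
$$|\bar\partial\tilde f(z)|\le Ch^4\theta(s)^{-5}\,\mathbf 1_{|h|\le\theta(s)}.$$

With $G:=(z-H)^{-1}$, we have $f(H)=-\frac1\pi\iint\bar\partial\tilde f(z)\,G\,ds\,dh$. Since $\|G\|\le1/|h|$, we may differentiate three times under the integral. By Lemma \ref{lemma:cubic},
$$\sum_{i,j}|\by^T(\partial_{ij}^3G)\bx|\le48\|G\|_F^2\|G\bx\|\|G^*\by\|.$$

For $0<|h|\le\theta=\theta(s)$ and real $\lambda$, we have $|z-\lambda|\ge\frac{|h|}{2\theta}(|s-\lambda|+\theta)$. Moreover, $|s-\lambda|+\theta\ge|z_k-\lambda|$ for the $k$ attaining the minimum in $\theta(s)$. Therefore
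$$\|G\|_F\le\frac{2\theta}{|h|}\beta(H),\qquad\|G\bx\|\|G^*\by\|\le\frac{4\theta^2}{h^2}\sum_j\frac{p_j}{(|s-\lambda_j|+\delta/20)^2}.$$
Here $p_j:=\frac12((\bx\cdot w_j)^2+(\by\cdot w_j)^2)$ for an orthonormal eigenbasis $(w_j)$ of $H$, so $\sum p_j=1$. The powers of $h$ cancel, and the sum in the lemma is at most
$$C\beta(H)^2\sum_jp_j\int_{\mathbb R}\frac{ds}{(|s-\lambda_j|+\delta/20)^2}\le\frac{C\beta(H)^2}{\delta}. \qed$$

\section{Proof of Lemma \ref{lemma:smoothing}}\label{section:smoothing}

Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of $g$. Then $\xi+g$ has the positive continuous density $p(x):=\E\varphi(x-\xi)$ and the upper tail $\Psi(x):=\E\bar\Phi(x-\xi)$. Define $T$ by $\Psi(T(y))=\bar\Phi(y)$. Then $T(g)$ has the required law, and $T'(y)=\varphi(y)/p(x)>0$ at $x=T(y)$. Replacing $\xi$ by $-\xi$ if necessary, it suffices to bound this ratio for $x\ge0$.

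Since $\P(|\xi|\le1)\ge1/2$,
$$p(x)\ge\tfrac12\varphi(x+1)\ge ce^{-x^2},\qquad\bar\Phi(y)=\Psi(x)\ge\tfrac12\bar\Phi(x+1)\ge\bar\Phi(x+2).$$
In particular $y\le x+2$. For $s\ge0$, the tail $\bar\Phi(s)$ is within constant factors of $\varphi(s)/(1+s)$. Splitting according to whether $\xi\le x/2$, we obtain
$$\Psi(x)\le\frac{Cp(x)}{1+x}+\P(\xi>x/2)\le\frac{Cp(x)}{1+x}+2e^{-4x^2}\le\frac{Cp(x)}{1+x}.$$
Consequently $\varphi(y)\le C(1+\max(y,0))\bar\Phi(y)\le C(1+x)\Psi(x)\le Cp(x)$. \qed

\end{document}
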